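# The Transfer Radius of Concepts in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent that has grouped its states into a few concepts hopes to learn new tasks by adjusting a small table. A natural way to choose the concepts is to minimize the information that the state carries about the optimal action once the concept is known. We determine when such concepts make learning efficient. The answer depends on the distance $\rho$, in log-probability, between the agent's prior behavior and the maximum-entropy optimal policy of the new task. For discount factor $\gamma$, the threshold is $\rho=\sqrt{1-\gamma}$, up to a logarithmic factor. Below it, a tabular Monte Carlo method attains regret controlled by the mutual information, at a cost linear in the number of concepts and independent of the number of states. Above it, under the Gap Exponential Time Hypothesis, no polynomial-time algorithm succeeds, even if the mutual information is zero and the task is deterministic. At constant distance, exhaustive search over abstract policies is essentially optimal. A short curriculum of intermediate tasks reduces this exponential cost to a polynomial one.

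## 1 Introduction

Animals can be taught behaviors that they would almost never discover alone, provided that the trainer changes the demands a little at a time. People learn in a similar way. Knowing which distinctions matter in a craft helps, but it rarely replaces a sequence of exercises. An artificial agent that reuses its representations faces the same issue, and it is natural to ask how large a change of task a good representation can absorb.

Gomez, Quijano, and Giraldo [1] proposed learning discrete representations, called concepts, by minimizing the mutual information between states and optimal actions, conditioned on the concept and the task. Most of their experts were maximum-entropy policies trained with soft actor-critic [2]. They bounded the regret of an abstract policy by this information, but that policy is computed from the solution of the task. To find it from rewards they introduced a trust region Monte Carlo method, which accelerated learning in some experiments and gave mixed results in others. Their theory does not say whether small information makes a good policy easy to find.

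Earlier guarantees concern other kinds of abstraction [3]. If concepts preserve optimal action values, optimistic Q-learning is efficient [4]. Related positive results assume that the values of all policies are nearly preserved [5], or that the aggregation satisfies a robustness condition [6]. For an arbitrary aggregation, finding the best abstract policy is NP-hard [7]. Concepts lie between these cases. They resemble the Boltzmann abstractions of [8], for which the loss in value was bounded, but not the cost of learning. The closest hardness results are those of Kane et al. [9], [10], which use general linear features in place of a partition of the states. Curricula for entropy-regularized tasks were analyzed in [11], with bounds that depend on the number of states.

This work makes three contributions. First, we give a Monte Carlo method that attains an information bound from rewards alone whenever the new task is within distance $\sqrt{1-\gamma}/16$ of the prior. It needs no assumption on the dynamics or on exploration. Second, we prove that this radius is optimal for efficient algorithms, up to a logarithmic factor, even with perfect concepts. At constant distance, $N$ perfect concepts require time $2^{\Theta(N)}$. Third, we show that the hard tasks become easy when approached through intermediate tasks. The hardness statements rest on standard complexity hypotheses, and the other results are unconditional. All proofs are in the Supplementary Material.

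## 2 Concept transfer

### 2.1 Maximum-entropy tasks and behavior priors

A task $\mathcal M$ has a countable set of states, a finite set of actions $\mathcal A$, a transition map, an initial distribution, rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma$. We discard unreachable states, use natural logarithms, and write $H=1/(1-\gamma)$. At temperature $\alpha>0$, the return of a policy is
$$R(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\alpha\log\pi(a_t|s_t)\big).$$
The optimal policy $\pi^*$ is the unique policy for which some bounded function $V$ satisfies
$$\alpha\log\pi^*(a|s)=r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]-V(s)\tag{1}$$
for all $s,a$, and $V$ is then the optimal value function [12]. Let $p^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s\mid\pi)$. Summing (1) along trajectories gives
$$\operatorname{regret}(\pi):=R(\pi^*)-R(\pi)=\alpha H\,\mathbb E_{s\sim p^\pi}\mathcal D_{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big).\tag{2}$$

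A classifier $\phi$ assigns one of $N$ concepts $z=\phi(s)$ to each state. Stochastic classifiers are covered by appending the sampled concept to the state. The contribution of one task to the objective of [1] is
$$I=I(S:A\mid S_\phi)=\mathbb E_{s\sim p^{\pi^*}}\mathcal D_{KL}\big(\pi^*(\cdot|s)\,\|\,\bar\pi(\cdot|\phi(s))\big),$$
where $\bar\pi(\cdot|z)$ is the average of $\pi^*(\cdot|s)$ over the concept $z$ under $p^{\pi^*}$.

The agent arrives with a positive abstract policy $\pi_0(a|z)$, its *prior*, for example the solution of an earlier task. The new task is *within distance $\rho$* of the prior if
$$|\log\pi^*(a|s)-\log\pi_0(a|\phi(s))|\le\rho\quad\text{for all }s,a.\tag{3}$$
For $\rho\le1$ the prior has regret $O(\alpha H\rho^2)$. The goal is to reach a small fraction of $\alpha H\rho^2$.

### 2.2 Concepts preserve behavior but not values

Consider a cyclist who has the concept of a red light. She brakes at every red light, whether she is a minute or an hour from home. The concept settles her action, but it says little about her remaining travel time or about what she will see next.

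Likewise, $I=0$ does not make the sequence of concepts Markov, nor values a function of the concept. A policy error at one concept therefore biases the estimates at others, and these biases can reinforce each other. By (2), errors of size $\rho$ change later returns by about $\alpha H\rho^2$, which can create new errors of size $H\rho^2$. This worst-case calculation suggests that learning is stable only for $\rho\lesssim1/H$. The true radius is much larger.

### 2.3 Transferring concepts to nearby tasks is efficient

Let $\mathcal Q[f](s,a)$ be the expected discounted sum of $f$ when the agent starts at $(s,a)$ and then follows $\pi_0$. We measure differences between actions with the seminorm
$$\|g\|^2=\mathbb E_{s\sim p^{\pi_0}}\operatorname{Var}_{a\sim\pi_0}g(s,a).$$

**Lemma 1:** *Every bounded function $f$ of the state satisfies $\|\mathcal Q[f]\|^2\le H\,\mathbb E_{p^{\pi_0}}f^2$.*

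Thus later errors affect the comparison of actions with a factor $\sqrt H$ on average, although the worst-case factor is $H$. The proof is a total variance argument of the kind used in [13].

Algorithm 1 exploits this fact. It modifies the method of [1] by always sampling from the prior, keeping the trust region centered there, and adding a cross-entropy bonus. It is similar in spirit to Picard regression schemes for backward stochastic differential equations [14]. We write $\pi_u\propto\pi_0e^u$.

> **Algorithm 1: Anchored Trust Region Monte Carlo**
>
> Set the table $u\leftarrow0$. Repeat the following $K$ times, then return $\pi_u$.
>
> 1. Set $h(z)\leftarrow-\sum_a\pi_0(a|z)\log\pi_u(a|z)$.
> 2. Run $m$ episodes with $\pi_0$. In each, draw independent times $\tau,\tau'$ with law $\Pr(t)=(1-\gamma)\gamma^t$. Record $(z_\tau,a_\tau)$ and the sum $\sum_{t=\tau}^{\tau+\tau'}(r_t+\alpha h(z_t))$.
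> 3. Let $\hat Q(z,a)$ be the mean of the sums recorded for $(z,a)$, or $0$ if there are none. Set $\hat q\leftarrow\hat Q/\alpha-\log\pi_0$.
> 4. For each $z$, let $u(z,\cdot)$ minimize $\operatorname{Var}_{a\sim\pi_0(\cdot|z)}[w(a)-\hat q(z,a)]$ over $w\in[-\rho,\rho]^{\mathcal A}$.

The last step amounts to choosing a shift and clipping. The algorithm observes only concepts and rewards, stores $O(N|\mathcal A|)$ numbers, and uses episodes of mean length below $2H$.

**Theorem 1:** *Let the task be within distance $\rho\le\sqrt{1-\gamma}/16$ of the prior, and let $0<\epsilon\le\rho$. Set $M=1+1/\alpha+\log|\mathcal A|$, $K=\lceil\log_2(2\rho/\epsilon)\rceil$, and $m=\lceil64N|\mathcal A|H^2M^2/\epsilon^2\rceil$. Then the output of Algorithm 1 satisfies*
$$\mathbb E\operatorname{regret}(\pi_u)\le110\,\alpha H\rho\,\big(\sqrt I+\epsilon\big).$$

Theorem 1 gives the objective of [1] an algorithmic meaning. The regret left after learning is a fraction $O((\sqrt I+\epsilon)/\rho)$ of $\alpha H\rho^2$. The dynamics are arbitrary, and some concepts may be extremely rare.

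### 2.4 Transferring concepts to distant tasks is intractable

For the lower bound we allow a much stronger learner. It may query transitions, rewards, and concepts at any state. It may return any program that samples an action at a given state. Its running time $t_L$ bounds both the learning phase and each call to this program.

A *formula* will be a 3-CNF formula with $n$ variables, each occurring in at most $b$ clauses. An assignment is *good* if it violates fewer than $\eta n$ clauses. For suitable constants $b,\eta$, it is NP-hard to distinguish satisfiable formulas from those with no good assignment [15], [16]. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [17], [18] asserts that this requires randomized time $2^{\Omega(n)}$. Its bounded-occurrence form follows from the linear-size reduction of [16].

**Theorem 2:** *Fix $b,\eta$. There are constants $c,C>0$ with the following property. For every integer $k\ge2$ and every satisfiable formula with sufficiently many variables, there is a task with two actions, deterministic transitions and rewards, $\alpha=1$, and $H=\lceil Ck^2n\log n\rceil$, together with a classifier with $N=\Theta(kn)$ concepts, such that:*

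1. *$I=0$, and the task is within distance $\rho=2/k$ of the uniform prior.*
2. *A learner that attains regret at most $cH\rho^2$ with probability at least $1/2$ can be used to find a good assignment, with probability at least $1/10$, in time polynomial in $n$, $k$, and $t_L$.*

Here $H\rho^2=\Theta(n\log n)$. A task at distance $\rho$ can therefore conceal a formula with nearly $\rho^2/(1-\gamma)$ variables, however small $\rho$ is.

**Corollary 1:** *Consider attaining regret $cH\rho^2$ on two-action tasks with $\alpha=1$ and $I=0$, and fix $\theta>0$.*

1. *Under Gap-ETH, no learner running in time polynomial in $N,H,1/\rho$ succeeds whenever $\rho\le\sqrt{(\log H)^{1+\theta}/H}$.*
2. *Under $\mathrm{NP}\ne\mathrm{RP}$ alone, the same holds with $\rho\le H^{-1/2+\theta}$.*
3. *For $\rho=1$, time $2^{O(N)}\operatorname{poly}(H)$ suffices. Under Gap-ETH, time $2^{\Omega(N)}$ is necessary, already for $H=O(N\log N)$.*

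Theorem 1 solves this same problem in polynomial time for $\rho\le1/(16\sqrt H)$, so the two results locate the transfer radius.

### 2.5 Curricula

Several steps within the radius can cover a large distance.

**Theorem 3:** *Let $\mathcal M_0,\dots,\mathcal M_L$ share $\gamma$, $\alpha$, and a classifier with $I=0$ in every task. Suppose that consecutive optimal abstract policies differ by at most $1/(32\sqrt H)$ in log-probability. Suppose also that, in each task, every concept-action pair has discounted frequency at least $p_{\min}>0$ under the optimal policy.*

1. *Given the optimal policy of $\mathcal M_0$, successive runs of Algorithm 1 attain regret at most $\epsilon$ in $\mathcal M_L$ with probability at least $9/10$. The expected time is polynomial in $L,N,|\mathcal A|,H,\alpha,1/\alpha,1/p_{\min},1/\epsilon$.*
2. *Every task constructed for Theorem 2 ends such a sequence, with common transitions, $L=O(\sqrt{n\log n})$, $p_{\min}=1/(8H)$, and a uniform optimal policy in $\mathcal M_0$.*

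For $k=2$, the same concepts, prior, and target thus require exponential time directly under Gap-ETH, and polynomial time through a curriculum.

## 3 Hard tasks

The environment keeps a ledger $D$. The optimal value is a constant plus $\langle D,X\rangle$, where $X$ encodes a satisfying assignment. Actions change the ledger, and discounting inflates it. The environment chooses which concept to display so that the ledger stays bounded whatever the agent does. It can do this without knowing $X$ until the ledger itself reveals a good assignment.

The idea of withholding informative rewards until an assignment appears comes from [9], [10]. The steering is a form of Blackwell approachability [19], with Spencer's hyperbolic cosine potential [20]. Expander codes [21] keep the number of concepts linear in $n$.

### 3.1 Blocks and tests

**Code:** Put $\delta=1/25$, and choose $\mu>0$ with $\mu\le\delta/4$ and $8\mu^2/\delta\le\eta/(2b)$. For a large even constant $\Delta$ and all large $n$, one can construct in polynomial time a $\Delta$-regular graph on $\{1,\dots,n\}$ whose nontrivial eigenvalues have magnitude at most $\mu\Delta$ [22]. Let $e(U,U')$ count ordered adjacent pairs in $U\times U'$. The expander mixing lemma states that
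$$\big|e(U,U')-\Delta|U||U'|/n\big|\le\mu\Delta\sqrt{|U||U'|}.\tag{4}$$

The Gilbert–Varshamov bound provides a binary linear *inner code* of length $\Delta$, dimension at least $3\Delta/4$, and distance at least $\delta\Delta$. A *codeword* assigns bits to the edges so that the bits around each vertex belong to the inner code. Codewords form a space of dimension at least $\Delta n/4\ge n$. Gaussian elimination therefore finds distinct edges $e_1,\dots,e_n$ such that every assignment to them extends to a codeword. We identify variable $i$ with the bit on $e_i$.

**Blocks:** A block is a set of edges together with its permitted bit assignments, called *labels*.

- An edge block consists of one edge and permits both bits.
- A vertex block has the incident edge blocks as children and permits the inner code.
- The block of variable $i$ has as children the blocks of the neighbors of vertex $i$ and of one endpoint of $e_i$.
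- A clause block has the blocks of its variables as children.

Variable and clause blocks cover the edges of their children. They permit the assignments that restrict to a label of each child, and clause labels must also satisfy the clause. A *link* is a pair of a block and one of its children.

Each block has $O(1)$ labels and lies in $O(1)$ links. There are $n_B=\Theta(n)$ blocks and $d=\Theta(n)$ block-label pairs $(B,\sigma)$, which index the coordinates of $\mathbb R^d$. Fix a codeword that satisfies the formula, and let $X\in\{0,1\}^d$ indicate its label in each block.

**Tests:** Given $G\in\mathbb R^d$, let $\sigma_B$ be the first label maximizing $G_{B,\sigma}$. Define the assignment $x(G)$ by reading the bit $e_i$ from this label in the block of variable $i$. Each test below reads a set $J$ of coordinates and returns a score $g\ge0$.

- The *mass test* of $B$ has $g=(-\sum_\sigma G_{B,\sigma})_+$.
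- The *consistency test* of a link $(B,B')$ and a label $\sigma'$ of $B'$ has $g=|\langle G,f\rangle|$, where $\langle G,f\rangle=\sum_{\sigma:\,\sigma|_{B'}=\sigma'}G_{B,\sigma}-G_{B',\sigma'}$.
- The *conflict test* of distinct labels $\sigma,\sigma'$ of $B$ has $g=\min(G_{B,\sigma},G_{B,\sigma'})_+$.

**Lemma 2:** *There is a rational constant $c_0>0$ such that, whenever $x(G)$ is not good, some test satisfies*
$$g\ge c_0Y,\qquad Y:=\sum_{j\in J}|G_j|+\frac{\|G\|_1}{d}.\tag{5}$$

In other words, a vector that nearly passes all tests reveals a good assignment. The proof adapts the principle, familiar from linear programming decoding [23], that pseudocodewords of expander codes are spread out.

### 3.2 Concepts and dynamics

Let $\beta\le1/2$ be the reciprocal of a large constant integer, and put $\kappa=\beta/k^2$. The actions are $a=\pm1$.

**Concepts:** There is a null concept, for which $\Theta_{z,a}=0$. The other concepts are tuples $z=(B,\sigma,\sigma',\lambda)$, where $(B,\sigma,\sigma')$ is a conflict test and $\lambda\in[0,1/k]$ is a multiple of $\kappa$. Writing $\lambda'=1/k-\lambda$ and using standard basis vectors, set
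$$\Theta_{z,a}=\log(1+a\lambda)\,\mathbf e_{B,\sigma}+\log(1-a\lambda')\,\mathbf e_{B,\sigma'}.$$
There are $N=\Theta(kn)$ concepts. The intended optimal policy is
$$\pi^*(a|z)=\tfrac12\exp\langle\Theta_{z,a},X\rangle.\tag{6}$$
This is a probability distribution because $X$ selects only one label of $B$. Its distance from the uniform policy is at most $-\log(1-1/k)\le2/k$.

**States:** A state is a finite sequence of actions. It determines a ledger $D\in\mathbb R^d$, initially zero. A fixed deterministic procedure computes a rational vector $G$ with $|G_j-\sinh(\beta D_j)|\le1/k$ for all $j$. At any state that is not absorbing, the rules below give a concept $z$ and a vector $\omega$, and action $a$ leads to the ledger
$$D'=\frac{D+\xi}{\gamma},\qquad\xi=\Theta_{z,a}+\omega+\frac{\kappa}{n_B}\mathbf 1.\tag{7}$$

**Rules:** The first $N$ steps display all concepts in a fixed order, with $\omega=0$ and reward $1/2$. After this tour, a state is *solved* if $x(G)$ is good. A solved state is absorbing, displays the null concept, and pays $1/2+\kappa+\langle D,X\rangle/H$.

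At any other state, the environment selects the first test satisfying (5).

- For a mass test, it displays the null concept, sets $\omega=k^{-2}\sum_\sigma\mathbf e_{B,\sigma}$, and pays $1/2-k^{-2}$.
- For a consistency test, it displays the null concept, sets $\omega=-k^{-2}\operatorname{sign}\langle G,f\rangle\,f$, and pays $1/2$.
- For a conflict test, it sets $\omega=0$, pays $1/2$, and displays $(B,\sigma,\sigma',\lambda)$ for the first $\lambda$ such that
$$|\lambda G_{B,\sigma}-\lambda'G_{B,\sigma'}|\le\kappa\,(G_{B,\sigma}+G_{B,\sigma'}).\tag{8}$$

In the last case, (5) makes both coordinates positive unless $G=0$. Rounding the root of the left side of (8) then gives a suitable $\lambda$. If $G=0$, any $\lambda$ works.

### 3.3 Stability

**Lemma 3:** *There are constants $\beta,\Lambda$ such that, for every sufficiently large constant $C$ and $H=\lceil Ck^2n\log n\rceil$, all states satisfy*
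$$\Phi(D):=\sum_j\cosh(\beta D_j)\le\Lambda d.$$

Equation (8) cancels the first-order effect of the agent's choice. The concavity of the logarithm then shrinks the ledger under either action. This second-order effect has size $\rho^2$, which explains why the construction meets Theorem 1.

## 4 Discussion

Small mutual information guarantees that a good abstract policy exists. The distance from the prior governs the cost of finding it. This differs from value-preserving abstractions, which need no nearby prior [4], and it gives behavior priors and trust regions a precise role.

The obstruction in Theorem 2 is computational. When $I=0$, equation (1) makes the expected reward of every policy affine in its concept-action frequencies. Elimination methods such as [24] exploit this type of structure statistically, but they need to solve a hard search problem.

The results have limits. They concern entropy-regularized regret, and (3) must hold at every reachable state. Theorem 1 analyzes a variant of the method in [1], and says nothing about the convergence of the original. The hard tasks are adversarial and have large constants. Finally, a gap of about $\sqrt{\log H}$ remains between the two bounds on the radius.

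## 5 Conclusions

Concepts selected by mutual information support efficient transfer up to distance $\sqrt{1-\gamma}$, and under Gap-ETH they cannot in general support it much farther. Within this radius, a small Monte Carlo table suffices. At constant distance, even perfect concepts can leave the agent with nothing substantially better than exhaustive search. A curriculum whose steps respect the radius can remove that exponential cost.

## References

[1] D. Gomez, N. Quijano, and L. F. Giraldo, "Learning transferable concepts in deep reinforcement learning," arXiv:2005.07870, 2020.

[2] T. Haarnoja et al., "Soft actor-critic algorithms and applications," arXiv:1812.05905, 2018.

[3] L. Li, T. J. Walsh, and M. L. Littman, "Towards a unified theory of state abstraction for MDPs," *ISAIM*, 2006.

[4] S. Dong, B. Van Roy, and Z. Zhou, "Provably efficient reinforcement learning with aggregated states," arXiv:1912.06366, 2019.

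[5] D. Russo, "Approximation benefits of policy gradient methods with aggregated states," arXiv:2007.11684, 2020.

[6] O. Eberhard, C. Vernade, and M. Muehlebach, "Commit to the bit: Reactive reinforcement learning done right," arXiv:2605.28276, 2026.

[7] M. L. Littman, "Memoryless policies: Theoretical limitations and practical results," *SAB*, 1994.

[8] D. Abel, D. Hershkowitz, and M. L. Littman, "Near optimal behavior via approximate state abstraction," *ICML*, 2016.

[9] D. Kane, S. Liu, S. Lovett, and G. Mahajan, "Computational-statistical gap in reinforcement learning," *COLT*, 2022.

[10] D. Kane et al., "Exponential hardness of reinforcement learning with linear function approximation," arXiv:2302.12940, 2023.

[11] Q. Li, Y. Zhai, Y. Ma, and S. Levine, "Understanding the complexity gains of single-task RL with a curriculum," *ICML*, 2023.

[12] O. Nachum et al., "Bridging the gap between value and policy based reinforcement learning," *NeurIPS*, 2017.

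[13] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[14] C. Bender and R. Denk, "A forward scheme for backward SDEs," *Stochastic Processes and their Applications*, 2007.

[15] S. Arora et al., "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[16] C. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *JCSS*, 1991.

[17] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[18] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

[19] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[20] J. Spencer, "Balancing games," *J. Combin. Theory B*, 1977.

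[21] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[22] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, 2021.

[23] J. Feldman et al., "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, 2007.

[24] N. Jiang et al., "Contextual decision processes with low Bellman rank are PAC-learnable," *ICML*, 2017.

# Supplementary Material

## A. Proof of Lemma 1

Let $P$ be the state transition operator of $\pi_0$, let $p=p^{\pi_0}$, and let $v=f+\gamma Pv$. Since $\mathcal Q[f](s,a)=f(s)+\gamma\mathbb E[v(s')|s,a]$, the law of total variance gives
$$\operatorname{Var}_a\mathcal Q[f]\le\gamma^2\big(P(v^2)-(Pv)^2\big)=\gamma^2P(v^2)-(v-f)^2.$$
The definition of $p$ implies $\gamma pP\le p$. Therefore
$$\|\mathcal Q[f]\|^2\le\mathbb E_p\big[\gamma v^2-(v-f)^2\big]\le\mathbb E_p\big[2vf-v^2/H\big]\le H\,\mathbb E_pf^2.\qquad\blacksquare$$

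## B. Proof of Theorem 1

Write $u^*=\log(\pi^*/\pi_0)$ and $\bar u=\log(\bar\pi/\pi_0)$, with $\bar u=0$ on concepts that never occur. By (3), both take values in $[-\rho,\rho]$. Put $\zeta=\|u^*-\bar u\|$.

**Local estimates.** Fix a state. For $w\in[-\rho,\rho]^{\mathcal A}$ we have $|\log(\pi_w/\pi_0)|\le2\rho$, and hence $|\pi_w/\pi_0-1|\le3\rho$. For two such vectors, Taylor's formula gives
$$\mathcal D_{KL}(\pi_w\|\pi_{w'})=\int_0^1(1-t)\operatorname{Var}_{\pi_{w+t(w'-w)}}(w'-w)\,dt.$$
Each distribution in the integral is within a factor $2$ of $\pi_0$, so
$$\tfrac14\operatorname{Var}_{\pi_0}(w-w')\le\mathcal D_{KL}(\pi_w\|\pi_{w'})\le\operatorname{Var}_{\pi_0}(w-w').\tag{9}$$
The marginal $\bar\pi$ minimizes the expected divergence from $\pi^*$ among abstract policies. Comparing it with $\pi_0$ shows that $\iota:=I/\rho^2\le1$.

**Change of measure.** We claim that if $|\log(\pi/\pi')|\le2\rho$ everywhere and $0\le f\le1$, then
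$$\mathbb E_{p^\pi}f\le2\big(\mathbb E_{p^{\pi'}}f\big)^{3/4}.\tag{10}$$
Write the one-step likelihood ratio as $1+y$. Under $\pi'$, the variable $y$ has conditional mean zero and $|y|\le3\rho\le3/16$. Since $(1+y)^4\le1+4y+7y^2$ in this range, the conditional fourth moment of the ratio is at most $1+63\rho^2\le1+1/(4H)$.

Let $Z$ be the product of the ratios before the geometric time $\tau$. Then
$$\mathbb E_{\pi'}Z^4\le(1-\gamma)\sum_t\gamma^t\Big(1+\frac1{4H}\Big)^t\le\frac43.$$
Hölder's inequality applied to $\mathbb E_{p^\pi}f=\mathbb E_{\pi'}[Zf(s_\tau)]$, together with $f^{4/3}\le f$, proves (10).

**Contraction.** For any $u(s,a)\in[-\rho,\rho]$, define
$$h_u(s)=-\mathbb E_{a\sim\pi_0}\log\pi_u(a|s),\qquad q_u=\mathcal Q[r/\alpha+h_u]-\log\pi_0.$$
By (1),
$$r/\alpha+h_{u^*}=\big(\log\pi^*+h_{u^*}\big)+\big(V(s)-\gamma\mathbb E[V(s')|s,a]\big)/\alpha.$$
The first bracket has mean zero under $\pi_0$ at every state, and the second telescopes. Thus $q_{u^*}=u^*+h_{u^*}+V/\alpha$. The last two terms do not depend on the action, so $\|q_{u^*}-u^*\|=0$.

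The gradient of $h_w$ in $w$ is $\pi_w-\pi_0$. The mean value theorem and the Cauchy–Schwarz inequality give
$$|h_u(s)-h_{u^*}(s)|^2\le9\rho^2\operatorname{Var}_{\pi_0}\big(u(s,\cdot)-u^*(s,\cdot)\big).$$
Since $q_u-q_{u^*}=\mathcal Q[h_u-h_{u^*}]$, Lemma 1 yields
$$\|q_u-u^*\|\le3\rho\sqrt H\,\|u-u^*\|\le\tfrac15\|u-u^*\|.\tag{11}$$

**Sampling.** Let $\Pi g(z,a)=\mathbb E_{p^{\pi_0}}[g(s,a)\mid\phi(s)=z]$. The map $\Pi$ fixes tables. Because $\pi_0$ depends only on the concept, Jensen's inequality gives $\|\Pi g\|\le\|g\|$.

Condition on the current table $u$. Given its recorded pair, a sum divided by $\alpha$ has mean $\Pi q_u+\log\pi_0$. Since $0\le h_u\le\log|\mathcal A|+2\rho$, its second moment is at most $M^2\,\mathbb E(\tau'+1)^2\le2H^2M^2$.

A pair observed $j\ge0$ times therefore has mean squared error at most $4H^2M^2/(j+1)$. If the pair has probability $p$, then $\mathbb E[1/(j+1)]\le1/(mp)$. Weighting by $p$ and summing gives
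$$\mathbb E\|\hat q-\Pi q_u\|^2\le4N|\mathcal A|H^2M^2/m\le\epsilon^2/16.$$

**Iteration.** In each concept, Step 4 is a Euclidean projection, modulo constants, onto a convex set containing $\bar u(z,\cdot)$. The next table $u'$ thus satisfies
$$\|u'-u^*\|\le\|\hat q-\bar u\|+\zeta\le\|\hat q-\Pi q_u\|+\|q_u-u^*\|+2\zeta.$$
Let $e_j$ be the root mean square of $\|u-u^*\|$ after $j$ iterations. Then $e_0\le\rho$, and (11) gives $e_{j+1}\le e_j/5+\epsilon/4+2\zeta$. Hence
$$e_K\le\epsilon+3\zeta.\tag{12}$$

**Regret.** For a table $u$ with entries in $[-\rho,\rho]$, let $f_u(s)=\operatorname{Var}_{\pi_0}(u-u^*)/(4\rho^2)\in[0,1]$. By (9), $\mathbb E_{p^{\pi^*}}f_{\bar u}\le\iota$. By (10), $\zeta^2\le8\rho^2\iota^{3/4}$, so $\zeta\le3\rho\iota^{3/8}$.

Finally, (2), (9), (10), and Jensen's inequality give
$$\mathbb E\operatorname{regret}(\pi_u)\le8\alpha H\rho^2\Big(\frac{e_K}{2\rho}\Big)^{3/2}\le8\sqrt2\,\alpha H\rho^2\Big[\Big(\frac{\epsilon}{2\rho}\Big)^{3/2}+\Big(\frac92\Big)^{3/2}\iota^{9/16}\Big].$$
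Since $\epsilon\le\rho$ and $\iota\le1$, this is at most $110\alpha H\rho(\epsilon+\sqrt I)$. ∎

## C. Proof of Lemma 2

Implied constants depend only on $b$ and $\eta$. Let $\mathcal E$ be the sum of all scores. There are $O(d)$ tests, and each coordinate is read by $O(1)$ of them, so the sum of $Y$ over all tests is $O(\|G\|_1)$. By averaging, it suffices to prove $\|G\|_1=O(\mathcal E)$.

**Cleaning.** In each block, replace the positive entries other than the one at $\sigma_B$ by zero. Then raise the entry at $\sigma_B$ by the least nonnegative amount that makes the sum over the block nonnegative.

The first change is bounded by the conflict scores of the block. The second is bounded by the first plus the mass score. The resulting vector $\tilde G$ therefore satisfies $\|G-\tilde G\|_1\le2\mathcal E$. In block $B$ it has an entry $t_B\ge0$ at $\sigma_B$, and its other entries are nonpositive, with total magnitude at most $t_B$.

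For a link $(B,B')$, the *marginal* of $\tilde G_B$ is obtained by adding the entries with the same restriction to $B'$. Let $\varepsilon_{BB'}$ be the $\ell_1$ distance between this marginal and $\tilde G_{B'}$. The consistency scores and the bounded number of links per block give $\sum\varepsilon_{BB'}=O(\mathcal E)$. We use three facts.

(a) $t_{B'}\le t_B+\varepsilon_{BB'}$, because no entry of the marginal exceeds $t_B$.

(b) If $t_{B'}>\varepsilon_{BB'}$, then $\sigma_B|_{B'}=\sigma_{B'}$, because the marginal is positive at $\sigma_{B'}$.

(c) If distinct labels of $B$ differ on at least $\ell$ of its $j$ children, then
$$\ell t_B\le\sum_{B'}(t_{B'}+\varepsilon_{BB'}).$$
To see this, add the marginal entries at $\sigma_B|_{B'}$ over the children. The result is at most the right side. It counts $t_B$ exactly $j$ times and each negative entry at most $j-\ell$ times, so it is at least $\ell t_B$.

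**Spreading.** Let $U$ consist of the $\lceil\delta n/8\rceil\le\delta n/4$ vertices with largest $t_v$, and let $t_*=\min_{v\in U}t_v$. Apply (c) to vertices with $\ell=\delta\Delta$, and apply (a) to both endpoints of each edge. This gives
$$\delta\Delta\sum_{v\in U}t_v\le\sum_{v\in U}\sum_{v'\sim v}\min(t_v,t_{v'})+O(\mathcal E).$$

By (4), every $U'\subseteq U$ satisfies $e(U',U')\le\delta\Delta|U'|/2$. Integrate this inequality over the level sets $\{v\in U:t_v>y\}$, for $y\ge0$. It follows that the terms with $v'\in U$ contribute at most $\frac{\delta\Delta}{2}\sum_{v\in U}t_v$. The other terms contribute at most $\Delta nt_*$.

Thus $\sum_{v\in U}t_v=O(nt_*+\mathcal E)$. The same bound holds for the sum over all vertices, since $t_v\le t_*$ outside $U$. Fact (a) extends it to edge blocks. Fact (c) with $\ell=1$ extends it to variable blocks and then to clause blocks. Therefore
$$\|G\|_1\le2\sum_Bt_B+2\mathcal E=O(nt_*+\mathcal E).\tag{13}$$

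**Decoding.** It remains to show $nt_*=O(\mathcal E)$, and we may assume $t_*>0$. By (4), at most $\mu^2n^2/|U|\le\eta n/(2b)$ vertices have no neighbor in $U$. Since $x(G)$ violates at least $\eta n$ clauses, there are at least $\eta n/2$ violated clauses all of whose variable blocks have a child in $U$.

Call a link *bad* if $\varepsilon_{BB'}\ge t_*/2$. Take one of these clauses. For each of its variables, consider the link from the clause to the variable, and one link from the variable to a vertex in $U$.

Suppose none of these links is bad. By (a), each of the variable blocks has $t_B>t_*/2$. By (b), the selected label of the clause agrees with $x(G)$ on all its variables. That label satisfies the clause, which is a contradiction.

Each such clause can therefore be charged to a bad link, and each link is charged at most $b$ times. There are at least $\eta n/(2b)$ bad links, so $nt_*=O(\sum\varepsilon_{BB'})=O(\mathcal E)$. Together with (13), this proves the lemma. ∎

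## D. Proof of Lemma 3

Consider an unsolved state after the tour, and let $g,Y,J$ belong to its selected test.

For mass and consistency tests, $\langle G,\Theta_{z,a}+\omega\rangle=-g/k^2$. For a conflict test, we use $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$. Together with (8) and $\lambda^2+\lambda'^2\ge1/(2k^2)$, this gives
$$\langle G,\Theta_{z,a}\rangle\le\kappa Y-\frac{g}{6k^2}$$
for both actions. By (5), in every case,
$$\langle G,\Theta_{z,a}+\omega\rangle\le(\beta-c_0/6)\,Y/k^2.\tag{14}$$

The vector $\Theta_{z,a}+\omega$ is supported on the $O(1)$ coordinates in $J$, and its entries have magnitude at most $2/k$. The remaining part of $\xi$ has entries $O(\beta/(k^2d))$. In particular $|\beta\xi_j|\le1$, and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ implies
$$\Phi(D+\xi)-\Phi(D)\le\beta\sum_j\sinh(\beta D_j)\,\xi_j+\beta^2\sum_j\cosh(\beta D_j)\,\xi_j^2.$$
Now use (14), $|\sinh(\beta D_j)-G_j|\le1/k$, and $\cosh(\beta D_j)\le|G_j|+2$. For a constant $C_1$ independent of $\beta,k,n$, we obtain
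$$\Phi(D+\xi)-\Phi(D)\le\frac{\beta}{k^2}\Big[-\Big(\frac{c_0}{6}-C_1\beta\Big)Y+C_1\Big].$$

Fix $\beta$ so that $C_1\beta\le c_0/12$ and $c_1:=\beta c_0/12\le1$. Since $Y\ge\Phi(D)/d-2$, there is a constant $C_2$ such that
$$\Phi(D+\xi)\le\Phi(D)-\frac{c_1}{k^2d}\big(\Phi(D)-C_2d\big).$$
Consequently, if $\Lambda\ge2C_2$ and $\Phi(D)\le\Lambda d$, then
$$\Phi(D+\xi)\le\Lambda d\Big(1-\frac{c_1}{2k^2d}\Big).$$

This implies $|\beta(D_j+\xi_j)|\le\log(2\Lambda d)$ for every $j$. Also, $\cosh(y/\gamma)\le\cosh(y)\,e^{|y|/(H-1)}$. Hence $\Phi(D')\le\Lambda d$ whenever
$$H-1\ge2k^2d\log(2\Lambda d)/c_1.\tag{15}$$

It remains to start the induction. During the tour, each coordinate receives $O(k)$ increments of magnitude at most $2/k$, and a total drift $N\kappa/n_B=O(1)$. If $H\ge2N$, discounting magnifies these contributions by at most $\gamma^{-N}\le2$. Thus $\|D\|_\infty=O(1)$ up to the end of the tour, with a bound independent of $H$.

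Choose $\Lambda\ge2C_2$ large enough to cover these states. Then $H\ge2N$ and (15) hold for every sufficiently large $C$. ∎

## E. Proofs of Theorem 2 and Corollary 1

**Validity.** Lemma 3 gives $|\langle D,X\rangle|\le\|D\|_1\le\Lambda d/\beta$. Take $C$ large enough that this is at most $\kappa H$. Rewards at solved states then lie in $[1/2,1/2+2\kappa]$, and all rewards lie in $[1/4,3/4]$.

Define the bounded function
$$V(s)=H\big(\tfrac12+\log2+\kappa\big)+\langle D,X\rangle.$$
At every unsolved state, $\langle\omega,X\rangle=1/2-r$, because $X$ has mass one in each block and is consistent on all links. Also $\langle\mathbf 1,X\rangle=n_B$. By (7),
$$r+\gamma V(s')-V(s)=r-\tfrac12-\log2-\kappa+\langle\xi,X\rangle=\langle\Theta_{z,a},X\rangle-\log2.$$
At a solved state, the left side equals $r-V(s)/H=-\log2$.

Thus (1) holds for the policy (6), which is therefore optimal. It depends only on the concept, so $I=0$. This proves part 1.

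**Good policies reach solved states.** The optimal return is $H(1/2+\log2+\kappa)$. For an arbitrary policy, let $\tau$ now denote the first time at a solved state, with $\gamma^\infty=0$. Rewards are at most $1/2$ before $\tau$ and at most $1/2+2\kappa$ afterwards. The entropy at each step is at most $\log2$. Hence
$$\operatorname{regret}(\pi)\ge\kappa H\,(1-2\,\mathbb E\gamma^\tau).$$
Set $c=\beta/8$, so that $cH\rho^2=\kappa H/2$. Regret at most $cH\rho^2$ forces $\mathbb E\gamma^\tau\ge1/4$. Therefore $\Pr(\tau\le3H)\ge1/4-e^{-3}\ge1/5$.

**Simulation.** The vector $X$ enters the task only through the rewards at solved states. For an action sequence of length $t$, all other quantities can be computed from the formula in time polynomial in $n,k,t$. Indeed, (7) magnifies numerical errors by at most a factor $2$ per step, so polynomially many bits suffice to compute $G$.

Run the learner and answer its queries in this way. If a solved state is encountered, stop and output $x(G)$. Otherwise, run the returned policy for $3H$ steps with the same stopping rule. The simulation is exact until it stops. It thus finds a good assignment with probability at least $\frac12\cdot\frac15$, which proves part 2. ∎

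**Corollary 1.** Repeating this procedure with a time limit, and checking its output, distinguishes satisfiable formulas from those with no good assignment. We may assume that $\theta$ is rational.

For part 1, take $k=2^{\lceil n^{1/(1+\theta/2)}\rceil}$. Then $H\rho^2=O(n\log n)\le(\log H)^{1+\theta}$ for large $n$. Every polynomial in $N,H,1/\rho$ is $2^{o(n)}$, so such a learner contradicts Gap-ETH.

For part 2, take $k=n^{\lceil1/\theta\rceil}$. Then $H\rho^2\le H^{2\theta}$ for large $n$, and the reduction takes polynomial time.

For the lower bound in part 3, take $k=2$, so that $N=\Theta(n)$. For the upper bound, enumerate the tables $u\in[-1,1]^{N\times\mathcal A}$ on a grid of small constant spacing. The integral formula preceding (9) gives $\mathcal D_{KL}(\pi_w\|\pi_{w'})\le\frac12\|w-w'\|_\infty^2$. By (2), one of these $2^{O(N)}$ policies has regret at most $cH/2$. Estimate all their returns to within $cH/4$ by Monte Carlo, and select the best. ∎

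## F. Proof of Theorem 3

**Part 1.** Let $\pi_j$ be the optimal abstract policy of $\mathcal M_j$. Put $\rho=1/(16\sqrt H)$ and $\chi=\min\{\rho/2,\epsilon/(\alpha H)\}$. We maintain a policy within $\chi$ of $\pi_j$ in log-probability.

Given such a policy for $j-1$, use it as the prior in $\mathcal M_j$. Condition (3) then holds. Since $I=0$, we have $\zeta=0$. By (12), a run with accuracy parameter $\epsilon'$ gives $\mathbb E\|u-u^*\|\le\epsilon'$.

By (10), each concept has frequency at least $(p_{\min}/2)^{4/3}$ under the prior. Each action has prior probability at least $p_{\min}/2$. Every pair therefore has frequency at least $(p_{\min}/2)^3$.

After centering within each concept, every entry of $u-u^*$ thus has magnitude at most $(2/p_{\min})^{3/2}\|u-u^*\|$. The error in log-probability is at most twice this bound. Choose
$$\epsilon'=\frac{\chi\,(p_{\min}/2)^{3/2}}{20L}.$$
By Markov's inequality, the step fails with probability at most $1/(10L)$. A union bound and (2) finish the proof.

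**Part 2.** Let $r,V$ belong to the hard task, and write $y(z,a)=\langle\Theta_{z,a},X\rangle$. For $t\in[0,1]$, keep the transitions and define
$$\ell_t(z)=\log\Big(\tfrac12\sum_ae^{ty(z,a)}\Big),\qquad r^{(t)}=tr+\frac{1-t}{2}-\ell_t(z).$$
Convexity and $\ell_0=\ell_1=0$ give $\ell_t\le0$. Jensen's inequality gives $\ell_t\ge\frac12\log\frac34\ge-\frac14$. Thus $r^{(t)}\in[0,1]$ and $r^{(1)}=r$.

With $V^{(t)}=tV+(1-t)H(1/2+\log2)$, we have
$$r^{(t)}+\gamma V^{(t)}(s')-V^{(t)}(s)=ty(z,a)-\ell_t(z)-\log2.$$
By (1), the optimal policy is proportional to $e^{ty(z,a)}$. It is a function of the concept and is uniform at $t=0$.

Its log-probabilities are $(4/k)$-Lipschitz in $t$. Hence $L=\lceil128\sqrt H/k\rceil=O(\sqrt{n\log n})$ equal steps suffice. The tour gives each concept a frequency of at least $\gamma^N/H\ge1/(2H)$, and each action has probability at least $1/4$. We may therefore take $p_{\min}=1/(8H)$. ∎
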